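# Sparse Estimators and Their Bias, or How Far Hodges' Estimator Can Be Debiased in Gaussian Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Leeb and Pötscher (2008) proved that the maximal scaled risk of a sparse estimator diverges. We ask whether its bias must diverge too, in linear regression with a fixed number of regressors and normal errors of known variance. It need not: there are exactly unbiased estimators with the oracle property. We then determine, to first order, the least bias that sparsity permits. Let $\alpha\to0$ bound the probability of a false selection and let $R$ bound the maximal standardized mean squared error, with $R/\log(1/\alpha)\to\infty$. The maximal standardized bias is forced to diverge if and only if $\alpha R\to0$. If in addition $\log R/\log(1/(\alpha R))\to\lambda\in[0,\infty]$, its least possible square is asymptotic to
$$c(\lambda)\log\frac1{\alpha R}.$$
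The function $c$ is given by an extremal problem for subharmonic functions, and it falls continuously from $c(0)=2$ to $c(\infty)=4/\pi$. The lower bound covers all estimators. If $R=o(n)$, it is attained by estimators with the oracle property, for correlated as well as orthogonal regressors.

*AMS Subject Classifications*: Primary 62J07, 62C20; secondary 62F10, 31A05

*Key words and phrases*: sparsity, oracle property, Hodges' estimator, maximal bias, superefficiency, bias–variance trade-off, subharmonic function

## 1 Introduction

Fan and Li (2001) asked that a penalized estimator be sparse and, for large coefficients, nearly unbiased. Leeb and Pötscher (2008) showed that the first requirement is costly: for any nonnegative loss, the maximal scaled risk of a sparse estimator tends to the supremum of the loss. Yang (2005) has a related result on consistent model selection. Later work treats confidence sets (Pötscher (2009)) and further versions of Hodges' estimator (Wu and Zhou (2019)).

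Leeb and Pötscher also apply their theorem to absolute error loss, and describe the conclusion as divergence of the maximal absolute bias. The quantity controlled there is $E|\hat\theta_i-\theta_i|$. It is natural to try to strengthen the conclusion to the bias in the usual sense, $|E\hat\theta_i-\theta_i|$, which does diverge after scaling for Hodges' estimator. We show that this strengthening is false in general, and find the condition under which it is true. We also find the least bias, including its constant, for a given false selection probability and maximal risk. No form is imposed on the estimator or on its selection rule.

Several lines of work are close to this question. Bickel (1983) and Brown and Low (1996) study the maximal risk of estimators that do well at one point. Doss and Sethuraman (1989), Liu and Brown (1993) and Low (1995) give bounds on the variance needed to reduce bias. Derumigny and Schmidt-Hieber (2023) develop general change-of-expectation inequalities for this purpose. They show that in the sparse sequence model a small enough bias inflates the variance polynomially. In their work, as in Jung, Ben-Haim, Hlawatsch and Eldar (2011), sparsity restricts the parameter, whereas here it restricts the estimator. A two-point argument of the Brown–Low kind gives the right order in our problem but a constant that is always too small (see Section 2). To our knowledge, neither the sharp constant nor estimators attaining it were known.

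We borrow three ideas. Making a quantity sparse without changing its mean is inverse probability weighting (Horvitz and Thompson (1952)), used for gradient sparsification by Wangni, Wang, Liu and Zhang (2018). Bounding an estimation problem through the maximum principle for a transform follows Polyanskiy and Wu (2019). Producing an analytic function under a given subharmonic weight by solving a $\bar\partial$-equation is Hörmander's method.

Section 2 states the results. Section 3 proves the lower bound, and Section 4 constructs the estimators that attain it.

## 2 Bias Behavior of Sparse Estimators

We observe
$$Y=X\theta+\epsilon,\qquad \epsilon\sim N(0,I_n),$$
where $X$ is a nonrandom $n\times k$ matrix, $k$ is fixed, and $X'X/n\to Q>0$. Throughout, $n$ is large. Let $\sigma_i^2$ be the $i$-th diagonal element of $V=(X'X)^{-1}$, so that $\sigma_i$ is of order $n^{-1/2}$. For an estimator $\hat\theta$ put
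$$\alpha_i(\hat\theta)=\sup_{\theta:\,\theta_i=0}P_\theta(\hat\theta_i\ne0),\qquad
R_i(\hat\theta)=\sup_\theta \frac{E_\theta(\hat\theta_i-\theta_i)^2}{\sigma_i^2},\qquad
B_i(\hat\theta)=\sup_\theta\frac{|E_\theta\hat\theta_i-\theta_i|}{\sigma_i}.$$
The least squares estimator $\hat\theta_{LS}$ has $\alpha_i=R_i=1$ and $B_i=0$. If $\alpha_i\to0$ for all $i$, the sparsity condition of Leeb and Pötscher holds.

Let $\hat\theta(S)$ be the least squares estimator restricted to vanish outside $S$. We say that $\hat\theta$ has the *oracle property* if $P_\theta(\hat\theta=\hat\theta(S))\to1$ for every fixed $\theta$, where $S$ is the support of $\theta$. This implies the oracle property of Fan and Li (2001).

**Theorem 2.1.** *Let $0<\alpha_n\to0$. There is an estimator with*
$$B_i=0,\qquad \alpha_i\le\alpha_n,\qquad R_i\le(1+o(1))/\alpha_n\qquad\text{for all }i.$$
*It has the oracle property if $n\alpha_n\to\infty$. Conversely, every unbiased estimator satisfies $\alpha_iR_i\ge2/\pi$.*

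Thus a risk of order $1/\alpha$ removes the bias entirely. The main result describes what happens with less risk. To state it, let
$$\Sigma=\{s\in\mathbb C:|s|<1,\ |s+\tfrac12|>\tfrac12\},\qquad D=\{s:|s|<1,\ \operatorname{Re}s>0\}\subset\Sigma .$$
The map $q=q(s)=s/(1+s)$ takes the crescent $\Sigma$ conformally onto the strip $0<\operatorname{Re}q<1/2$. For $0\le\lambda<\infty$ put
$$h_\lambda=\lambda-2(1+\lambda)\operatorname{Re}q .$$
This harmonic function equals $\lambda$ on the inner boundary circle and $-1$ on the outer one, except at their common point $s=-1$.

Let $\mathcal U_\lambda$ be the class of subharmonic functions $U$ on $\Sigma$ with $U\le h_\lambda$ on $\Sigma$ and $U\le0$ on $D$. Let $U_\lambda$ be the pointwise supremum of this class, and define
$$c(\lambda)=\lim_{s\downarrow0}\frac{-U_\lambda(s)}{s},\qquad c(\infty)=\frac4\pi. \tag{1}$$
Lemma 3.1 shows that $c$ is well defined, convex on $[0,\infty)$, and nonincreasing and continuous on $[0,\infty]$, with $c(0)=2$.

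**Theorem 2.2.** *Let $\alpha_n>0$ and $R_n\ge1$ satisfy*
$$L_n=\log\frac1{\alpha_nR_n}\to\infty,\qquad \frac{\log R_n}{L_n}\to\lambda\in[0,\infty].$$

*(a) Fix $i$. Every estimator with $P_0(\hat\theta_i\neq0)\le\alpha_n$ and $R_i\le R_n$ satisfies*
$$B_i^2\ge(c(\lambda)+o(1))L_n .$$

*(b) Suppose also that $R_n/\log(1/\alpha_n)\to\infty$. Then there is an estimator with $\alpha_i\le\alpha_n$, $R_i\le R_n$ and*
$$B_i^2\le(c(\lambda)+o(1))L_n\qquad\text{for all }i.$$
*It has the oracle property if $R_n=o(n)$.*

Part (a) uses sparsity only at the origin. The extra condition in (b) asks for slightly more risk than hard thresholding needs, which is of order $\log(1/\alpha_n)$.

If $R_n=\alpha_n^{-\rho}$ with $0<\rho<1$, then $\lambda=\rho/(1-\rho)$ and $L_n=(1-\rho)\log(1/\alpha_n)$. At $\lambda=0$ the bias of hard thresholding cannot be improved to first order. For every $\lambda>0$ it can, since convexity and $c(\infty)<c(0)$ give $c(\lambda)<2$. The case $\lambda=\infty$ covers the entire transition $1\ll L_n\ll\log(1/\alpha_n)$, where
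$$\text{least maximal bias}\ \sim\ \frac2{\sqrt\pi}\sqrt{\log\frac1{\alpha_nR_n}}\,.$$

**Corollary 2.3.** *Let $\alpha_n\to0$ and $R_n/\log(1/\alpha_n)\to\infty$. The infimum of $\max_iB_i$ over the estimators with $\max_i\alpha_i\le\alpha_n$ and $\max_iR_i\le R_n$ tends to infinity if and only if $\alpha_nR_n\to0$. It stays bounded if $\liminf\alpha_nR_n>0$.*

The same function $c$ governs ordinary superefficiency.

**Corollary 2.4.** *Let $Z\sim N(\mu,1)$. Suppose that $L_n\to\infty$, $R_n/L_n\to\infty$ and $(\log R_n)/L_n\to\lambda\in[0,\infty]$. Among the estimators $\delta$ with $E_0\delta^2\le e^{-L_n}$ and $\sup_\mu E_\mu(\delta-\mu)^2\le R_n$, the infimum of $\sup_\mu(E_\mu\delta-\mu)^2$ is $(c(\lambda)+o(1))L_n$.*

It is useful to compare these results with the two-point bound. If $P_0(\delta\ne0)\le\alpha$ and the maximal risk is at most $R$, the Cauchy–Schwarz inequality gives
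$$|E_\mu\delta|\le e^{\mu^2/2}\big(\alpha\,E_{2\mu}\delta^2\big)^{1/2}\le e^{\mu^2/2}\sqrt\alpha\,(\sqrt R+2|\mu|).$$
This yields Theorem 2.2(a) with the constant $1$ in place of $c(\lambda)\geq 4/\pi$. The sharp bound uses the bias constraint at all parameter values simultaneously.

## 3 A Lower Bound for the Maximal Bias

The letter $C$ denotes constants that may depend on fixed quantities such as $\lambda$, but not on $n$, $L$ or the running variables. Standard facts on subharmonic functions can be found in Ransford (1995). We shall use
$$\operatorname{Re}q=\frac{|s|^2+\operatorname{Re}s}{|1+s|^2}=\frac{|s+\frac12|^2-\frac14}{|1+s|^2},\qquad
\operatorname{Re}q-\frac12=\frac{|s|^2-1}{2|1+s|^2}. \tag{2}$$

**Lemma 3.1.** *For $0\le\lambda<\infty$, the function $U_\lambda$ is bounded and belongs to $\mathcal U_\lambda$, and the limit in (1) exists. For some $C_0=C_0(\lambda)\ge4$,*
$$U_\lambda(s)+c(\lambda)\operatorname{Re}s\le C_0|s|^2\ \text{ on }D,\qquad
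U_\lambda(s)+c(\lambda)\operatorname{Re}s\ge-C_0|s|^2\ \text{ on }\Sigma. \tag{3}$$
*The function $c$ is convex on $[0,\infty)$, and nonincreasing and continuous on $[0,\infty]$, with $c(0)=2$.*

**Proof.** Since $-2\operatorname{Re}q\in\mathcal U_\lambda$, we have $-1\le-2\operatorname{Re}q\le U_\lambda\le\lambda$. The upper semicontinuous regularization of $U_\lambda$ is subharmonic and obeys both constraints, so it equals $U_\lambda$. Poisson modification on a disc in $D$ also preserves the constraints. Hence $U_\lambda$ is harmonic in $D$. It is symmetric under complex conjugation.

The map $\xi=s/(1-s^2)$ takes $D$ onto the right half-plane. It takes the semicircle to $\{it:|t|\ge1/2\}\cup\{\infty\}$, and the point $iy$ to $it$ with $t=y/(1+y^2)$. On $D$,
$$\max(0,-h_\lambda)\le-U_\lambda\le2\operatorname{Re}q .$$
Therefore, for $\xi=a+iy$,
$$-U_\lambda=\frac a\pi\int\frac{f(t)\,dt}{a^2+(y-t)^2},$$
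where $f$ is even, $0\le f(t)\le4t^2$, and $f(t)=1$ for $|t|>1/2$. It follows that
$$c(\lambda)=\frac1\pi\int\frac{f(t)}{t^2}\,dt\in[4/\pi,\,2],\qquad
c(\lambda)\ge-U_\lambda(s)\frac{1-s^2}{s}\quad(0<s<1). \tag{4}$$

The range $|t|\le2|\xi|$ contributes $O(|\xi|^2)$ both to $U_\lambda$ and to $c(\lambda)a$. On the remaining range, the average of $(a^2+(y\mp t)^2)^{-1}$ over the two signs is $t^{-2}(1+O(|\xi|^2/t^2))$. Hence $U_\lambda+c(\lambda)a=O(|\xi|^2)$. Since $\xi=s+O(|s|^3)$ and $U_\lambda$ is bounded, both inequalities in (3) hold on $D$. On $\Sigma\setminus D$ we have $-|s|^2<\operatorname{Re}s\le0$, and the second inequality follows from $U_\lambda\ge-2\operatorname{Re}q$ and (2).

The function $h_\lambda$ is affine and increasing in $\lambda$. So $c$ is convex and nonincreasing, and hence continuous on $(0,\infty)$. Clearly $U_0=-2\operatorname{Re}q$, which gives $c(0)=2$. Taking $s=\sqrt\lambda$ in (4) and using $U_\lambda\le h_\lambda$ shows that $c(\lambda)\to2$ as $\lambda\to0$.

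It remains to show that $\inf_{\lambda<\infty}c(\lambda)\le4/\pi$. For $0<\varepsilon<1/2$ define on $\overline D$
$$\Psi_0(s)=\varepsilon q(s)+\frac4{\pi\varepsilon}\int_{1-\varepsilon}^1\arctan(s/r)\,dr .$$
The logarithmic singularities are integrable, so $\Psi_0$ is continuous on $\overline D$. It is analytic in $D$ and near $0$, and $c_\varepsilon=\Psi_0'(0)\to4/\pi$ as $\varepsilon\to0$.

In the right half-plane, $\operatorname{Re}\arctan z$ is nonnegative, and it is at least $\pi/4$ when $|z|\ge1$. Thus $\operatorname{Re}\Psi_0\ge\varepsilon|s|^2/4$ on $\overline D$, and $\operatorname{Re}\Psi_0\ge1+\varepsilon/2$ on the semicircle. Extend $\Psi_0$ to the left unit semicircle by $\Psi_0(s)=\Psi_0(-\bar s)$.

We use the theorems of Mergelyan and Runge in the following form (Gamelin (1969), Chapter II). Suppose the complement of a compact set has finitely many components. Then a function that is continuous on the set and analytic in its interior is a uniform limit of rational functions, with poles only at one prescribed point of each component.

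Apply this to $(\Psi_0-c_\varepsilon s)/s^2$ on $\overline D\cup\{|s|=1\}$, with poles at $-1/2$ and $\infty$ and error at most $\varepsilon/4$. We obtain a rational function $\Psi(s)=c_\varepsilon s+O(s^2)$, analytic on $\overline\Sigma$, with $\operatorname{Re}\Psi\ge0$ on $D$ and $\operatorname{Re}\Psi\ge1$ on the unit circle. Take $\lambda\ge\max_{\overline\Sigma}|\Psi|$. The maximum principle, in which the single boundary point $-1$ may be ignored, gives $-\operatorname{Re}\Psi\le h_\lambda$. Hence $-\operatorname{Re}\Psi\in\mathcal U_\lambda$ and $c(\lambda)\le c_\varepsilon$. ∎

We next treat one observation $Z\sim N(\mu,1)$. Estimators may be randomized.

**Proposition 3.2.** *Let $L=L_n\to\infty$ and $R=R_n\ge1$, with $(\log R)/L\to\lambda\in[0,\infty]$. Suppose that $\delta=\delta_n$ has maximal quadratic risk at most $R$, and that*
$$P_0(\delta\ne0)\le e^{-L}/R\qquad\text{or}\qquad E_0\delta^2\le e^{-L}.$$
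*Then $b=\sup_\mu|E_\mu\delta-\mu|$ satisfies $\liminf b^2/L\ge c(\lambda)$.*

**Proof.** Suppose that $b^2\le c'L$ along a subsequence, where $0<c'<c(\lambda)$. If $\lambda<\infty$, choose $\lambda'>\lambda$ with $c:=c(\lambda')>c'$. If $\lambda=\infty$, put $c=4/\pi$.

*Step 1: two transforms.* Write $m(\mu)=E_\mu\delta$. Given $Z=x$, let $g(x)$, $v(x)$ and $p(x)$ be the conditional expectations of $\delta$, $\delta^2$ and $\mathbf 1(\delta\ne0)$. Then $g^2\le vp$. Define
$$F(s)=\int\mu\,m(\mu)e^{-s\mu^2/2}d\mu\quad(\operatorname{Re}s>0),\qquad
G(q)=\int x\,g(x)e^{-qx^2/2}dx\quad(\operatorname{Re}q>0).$$
Fubini's theorem and a Gaussian integral give
$$F(s)=(1+s)^{-3/2}G(q(s)).$$

For $0<\eta<1$, average the inequality $E_\mu\delta^2\le2R+2\mu^2$ over $\mu\sim N(0,\eta^{-1}-1)$. This gives $\int ve^{-\eta x^2/2}dx\le CR\eta^{-3/2}$. In particular $G$ is analytic, and
$$\begin{aligned}
|G(q)|&\le C\eta^{-3/2}\sqrt R&&\text{if }\operatorname{Re}q\ge\eta,\\
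|G(q)|&\le C\eta^{-3/2}e^{-L/2}&&\text{if }\operatorname{Re}q\ge\tfrac12+\eta,\\
|F(s)|&\le C(\eta^{-3/2}+b\eta^{-1})&&\text{if }\operatorname{Re}s\ge\eta .
\end{aligned} \tag{5}$$
The first line follows from the Cauchy–Schwarz inequality, and the third from $|m(\mu)|\le|\mu|+b$. For the second, bound $|G(q)|^2$ by
$$\int x^2ve^{-\eta x^2}dx\int pe^{-x^2/2}dx\qquad\text{or by}\qquad\int x^2e^{-\eta x^2}dx\int g^2e^{-x^2/2}dx,$$
according to which hypothesis holds.

*Step 2: comparison with the extremal function.* For $s\in\overline\Sigma$ put $s^*=s+(s+\frac12)/L$. By (2), for $L\geq1$:

- $\operatorname{Re}q(s^*)\ge1/(32L)$ throughout $\overline\Sigma$;
- $\operatorname{Re}q(s^*)\ge\frac12+1/(32L)$ if $|s|=1$;
- $\operatorname{Re}s^*\ge1/(2L)$ if $\operatorname{Re}s\ge0$.

Apply (5) with $\eta=1/(32L)$. For a suitable $C$, the function
$$U(s)=\frac2L\log\frac{|G(q(s^*))|}{CL^{3/2}}$$
is subharmonic near $\overline\Sigma$. It is at most $(\log R)/L$ on the inner circle, at most $-1$ on the unit circle, and at most $0$ on $\overline D$. [If $G\equiv0$, the bound (6) below is trivial.]

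If $\lambda<\infty$, the maximum principle gives $U\in\mathcal U_{\lambda'}$ for large $n$, and so $U\le U_{\lambda'}$. If $\lambda=\infty$, the maximum principle on $D$ gives $U\le-(4/\pi)\operatorname{Re}\arctan s$. In both cases, using (3) in the first,
$$U(s)\le-c\operatorname{Re}s+C_0|s|^2\quad\text{on }D$$
with a fixed $C_0\ge4$. Since $s^*=s+O(1/L)$, for each fixed $0<a<1/2$ and large $n$ we obtain
$$|F(a+iy)|\le CL^{3/2}\exp\Big\{\frac L2\big(-ca+C_0(a^2+y^2)\big)\Big\}\qquad(y\in\mathbb R). \tag{6}$$
[For $|y|>1/2$ the exponent is nonnegative, and the third line of (5) suffices.]

*Step 3: inversion.* We have $F(s)=\int_0^\infty M(\zeta)e^{-s\zeta}d\zeta$, where
$$M(\zeta)=m(\sqrt{2\zeta})-m(-\sqrt{2\zeta})\ge2(\sqrt{2\zeta}-b).$$
Set $M=0$ on the negative half-line. Choose $c''\in(c',c)$ and let $T\sim N(c''L/2,\,2C_0L)$. Fourier inversion of the normal density gives, with $s=a+iy$,
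$$EM(T)=\frac1{2\pi}\int F(s)\exp\{c''Ls/2+C_0Ls^2\}\,dy .$$
By (6), the modulus of this integral is at most
$$CL^{3/2}\int\exp\Big\{\frac L2\big(-(c-c'')a+3C_0a^2-C_0y^2\big)\Big\}dy,$$
which tends to $0$ if $a$ is small.

On the other hand, $T/L\to c''/2$ in probability and $M/\sqrt L$ is bounded below. Fatou's lemma gives
$$\liminf EM(T)/\sqrt L\ge2(\sqrt{c''}-\sqrt{c'})>0,$$
a contradiction. ∎

**Proof of Theorem 2.2(a).** Restrict the model to the line $\theta=\mu Ve_i/\sigma_i$, where $e_i$ is the $i$-th unit vector. On this line $\theta_i=\mu\sigma_i$ and $X\theta=\mu e$, with the unit vector $e=XVe_i/\sigma_i$. The statistic $Z=e'Y$ is $N(\mu,1)$. The vector $Y-eZ$ is independent of $Z$, and its law does not depend on $\mu$. Hence $\hat\theta_i/\sigma_i$ is a randomized estimator of $\mu$, and Proposition 3.2 applies. ∎

## 4 Estimators That Attain the Bound

We first construct a superefficient estimator with nearly the least bias. We then make it sparse without changing its mean.

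**Proposition 4.1.** *Fix $0<\lambda<\infty$ and $0<\varepsilon<1$. For all large $L$ there is a measurable $g:\mathbb R\to\mathbb R$ such that, for $Z\sim N(\mu,1)$:*

1. *$E_0g(Z)^2\le CL^4e^{-L}$;*
2. *$|g(x)-x|\le e^{(\lambda+\varepsilon)L/2}$ for all $x$, and $g(x)=x$ for $|x|\ge e^{(\lambda+\varepsilon)L/2}$;*
3. *$\sup_\mu(E_\mu g(Z)-\mu)^2\le(c(\lambda)+\varepsilon)L$.*

The proof uses the following consequence of Hörmander (1990, Theorem 4.4.2). If $\Theta$ is subharmonic on an open subset of the unit disc and $\int|f|^2e^{-\Theta}<\infty$, then $\partial u/\partial\bar s=f$ has a distributional solution with
$$\int|u|^2e^{-\Theta}\le C\int|f|^2e^{-\Theta}.$$
The integrals are taken with respect to area, and $C$ is an absolute constant.

**Proof of Proposition 4.1.** *Step 1: an analytic function on the crescent.* Put $U=U_\lambda$, $c_1=c(\lambda)+\varepsilon/2$, $C_1=C_0+3$, and
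$$K(s)=\exp\{L(C_1s^2-c_1s)/2\}.$$
For $s\in\Sigma$ with real part $a$, (3) gives
$$L^{-1}\log|K(s)|^2-U(s)\le-\tfrac\varepsilon2a+2C_1a^2-3|s|^2 .$$
Since $a>-|s|^2$ on $\Sigma$, there is $0<r<1/4$ such that
$$|K|^2e^{-LU}\le e^{-L|s|^2}\qquad\text{on }\Sigma\cap\{|s|\le2r\}. \tag{7}$$
Fix $\beta$ with $\lambda/(2+2\lambda)<\beta<1/2$, so that $h_\lambda<0$ on the circle $\{s:\operatorname{Re}q=\beta\}$. Decrease $r$ so that this circle lies in $|s|>2r$.

Let $\chi$ be smooth, with $0\le\chi\le1$, equal to $1$ for $|s|\le r$ and to $0$ for $|s|\ge2r$. Solve $\partial u/\partial\bar s=K\,\partial\chi/\partial\bar s$ on $\Sigma$ with the weight
$$w=e^{-\Theta}=|1+s|^{-8}e^{-LU}.$$
By (7), $\int|u|^2w\le Ce^{-r^2L}$. The function $A=\chi K-u$ is analytic on $\Sigma$. With $\gamma=r^2/8$ it satisfies
$$\int_\Sigma|A|^2w\le C,\qquad
\int_{\Sigma\cap\{|s|>r/2\}}|A|^2w+\int_{\Sigma\cap\{|s|<r\}}|A-K|^2w\le Ce^{-2\gamma L}. \tag{8}$$

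In the variable $q$, the first integral is $\int|(1-q)^2A|^2e^{-LU}$ over the strip. Suppose a disc of radius $d$ about $q$ lies in the strip and $U\le u_0$ on it. The mean value inequality then gives
$$|A|\le Cd^{-1}|1-q|^{-2}e^{u_0L/2} \tag{9}$$
at the center. If the disc corresponds to points with $|s|>r/2$, we gain a further factor $e^{-\gamma L}$.

*Step 2: a preliminary estimator.* For $0<a<1/2$ define
$$g_0(x)=\operatorname{Re}\ \frac x{2\pi i}\int_{\operatorname{Re}q=a}e^{qx^2/2}(1-q)^{1/2}A\,\frac{dq}q ,$$
the line being directed upwards. By (9) the integral converges absolutely and does not depend on $a$. Use (9) with $a=1/(L+x^2)$ and $d=a/2$, and then with $a=\frac12-\frac1L$ and $d=1/(2L)$. Since $U\le h_\lambda$, this gives
$$|g_0(x)|\le C(L+x^2)^{5/2}e^{\lambda L/2},\qquad
|g_0(x)|\le CL|x|\,e^{-L/2}e^{x^2/4-x^2/(2L)} . \tag{10}$$
The second bound implies $E_0g_0(Z)^2\le CL^{7/2}e^{-L}$.

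*Step 3: its mean.* For $\operatorname{Re}q<1$ and $s=q/(1-q)$,
$$E_\mu\big[Ze^{qZ^2/2}\big]=\mu(1-q)^{-3/2}e^{s\mu^2/2},\qquad \frac{ds}s=\frac{dq}{q(1-q)} .$$
Consequently
$$E_\mu g_0(Z)=\operatorname{Re}\ \frac\mu{2\pi i}\int_{\operatorname{Re}q=\beta}e^{s\mu^2/2}A(s)\frac{ds}s. \tag{11}$$

Put $\nu=1/(L+\mu^2)$. In (11), replace the part of the circle to the right of $\operatorname{Re}s=\nu$ by the vertical chord on that line. The region between them lies in $D$, so the integral is unchanged. On the new contour $|e^{s\mu^2/2}|\le e^{1/2}$ and $|s|\ge\nu$. We estimate the integrand as follows.

- On the remaining arcs, $|A|\le Ce^{-\gamma L}$. This is (9) with the extra factor, applied on discs of a fixed small radius on which $h_\lambda\le0$.
- On the chord, use (8) on $s$-discs of radius $\nu/2$. These lie in $D$, where $U\le0$. We get $|A-K|\le C\nu^{-1}e^{-\gamma L}$ if $|s|\le3r/4$, and $|A|\le C\nu^{-1}e^{-\gamma L}$ otherwise.
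- On the full line $s=\nu+iy$ we have $|K|\le Ce^{-C_1Ly^2/2}$. Hence the integral of $|K|$ times any fixed power of $|s|$ over the part $|s|>3r/4$ is $O(e^{-\gamma L})$.

We may therefore replace $A$ by $K$, and the contour by the full line, with a small error. The resulting integral is
$$\frac1{2\pi i}\int_{\operatorname{Re}s=\nu}e^{s\mu^2/2}K(s)\frac{ds}s=\Phi\Big(\frac{\mu^2-c_1L}{2\sqrt{C_1L}}\Big),$$
where $\Phi$ is the standard normal distribution function. The same estimates apply after differentiating in $\mu$ under the integral signs, with the contours held fixed. Put
$$b(\mu)=E_\mu g_0(Z)-\mu,\qquad b_0(\mu)=-\mu\,\Phi\Big(\frac{c_1L-\mu^2}{2\sqrt{C_1L}}\Big).$$
For every fixed $j\ge0$ we have shown that
$$|b^{(j)}(\mu)-b_0^{(j)}(\mu)|\le C(L+\mu^2)^{(j+5)/2}e^{-\gamma L}. \tag{12}$$
Splitting at $\mu^2=c_1L+L^{3/4}$ shows that $\sup_\mu b_0(\mu)^2\le(c_1+o(1))L$.

*Step 4: truncation.* Let $N=e^{\eta L}$ with $0<\eta<\min(\gamma/5,\varepsilon/10)$. Let $\psi$ be smooth, with $0\le\psi\le1$, equal to $1$ on $[-\frac12,\frac12]$ and to $0$ outside $[-1,1]$. Define
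$$g(x)=x+\psi(x/N)(g_0(x)-x).$$
Properties 1 and 2 follow from (10) and the normal tail bound. That tail bound also shows that the bias of $g$ is $o(1)$ uniformly in $|\mu|>2N$.

For $|\mu|\le2N$, expand $\psi(Z/N)$ about $\mu/N$ by Taylor's formula, with remainder of a fixed order $J>5+\lambda/(2\eta)$. By (10), the remainder contributes $O(N^{5-J}e^{\lambda L/2})=o(1)$ to the bias. The term of order zero contributes $\psi(\mu/N)b(\mu)$, which is $\psi(\mu/N)b_0(\mu)+o(1)$ by (12).

The term of order $j$, $1\le j<J$, vanishes unless $|\mu|\ge N/2$. In that range its contribution is at most
$$CN^{-j}\big|E_\mu[(g_0(Z)-Z)(Z-\mu)^j]\big| .$$
Expanding $(Z-\mu)^j$ in Hermite polynomials shows that this expectation is a fixed linear combination of $b(\mu),\dots,b^{(j)}(\mu)$. On $|\mu|\ge N/2$, the function $b_0$ and these derivatives of it tend to zero uniformly. By (12) the contribution is $O(N^5e^{-\gamma L})+o(1)=o(1)$. Hence the maximal squared bias of $g$ is at most $(c_1+o(1))L$, which proves property 3. ∎

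**Lemma 4.2.** *Let $\alpha=\alpha_n\to0$ and $H=H_n>0$, with $H^2/\log(1/\alpha)\to\infty$. Suppose that $g=g_n$ satisfies*
$$\sup_x|g(x)-x|=o(H),\qquad g(x)=x\ \text{ for }|x|\ge H,\qquad E_0g(Z)^2\le(\alpha-\alpha^2)H^2 .$$
*Then there is an estimator $\hat\theta$ in the regression model such that, for all $i$,*
$$\alpha_i\le\alpha,\qquad R_i\le(1+o(1))H^2,\qquad B_i=\sup_\mu|E_\mu g(Z)-\mu| .$$
*It has the oracle property if $H^2=o(n)$.*

**Proof.** Put $Z_i=\hat\theta_{LS,i}/\sigma_i\sim N(\theta_i/\sigma_i,1)$. Apply $\Phi$ to two orthonormal coordinates of the least squares residual vector. This gives independent uniform variables $W,W'$ that are independent of $\hat\theta_{LS}$. Let
$$p(x)=\min\{1,g(x)^2/H^2\},\qquad \delta_i=\frac{g(Z_i)}{p(Z_i)}\mathbf 1(W\le p(Z_i)),$$
with $\delta_i=0$ if $p(Z_i)=0$. Given $Z_i$, the variable $\delta_i$ has mean $g(Z_i)$ and variance at most $H^2$. Its maximal risk as an estimator of $\theta_i/\sigma_i$ is therefore at most $(1+o(1))H^2$. If $\theta_i=0$, then
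$$P_\theta(\delta_i\ne0)\le E_0g(Z)^2/H^2\le\alpha-\alpha^2 .$$

To obtain the oracle property with correlated regressors, we add a term of mean zero. Let $\tau=2\sqrt{\log(1/\alpha)}$ and $\kappa=\tau/H\to0$. Put
$$\hat S=\{i:|Z_i|>\tau\},\qquad\Delta_i=(\hat\theta(\hat S)-\hat\theta_{LS})_i\,\mathbf 1(i\in\hat S).$$
For any $S$,
$$\hat\theta(S)-\hat\theta_{LS}=-V_{\cdot,S^c}(V_{S^c,S^c})^{-1}\hat\theta_{LS,S^c}.$$
Since $nV\to Q^{-1}$, it follows that $|\Delta_i|\le C\tau\sigma_i$. Define
$$\hat\theta_i=\sigma_i\delta_i+\big(1-\kappa^{-1}\mathbf 1(W'\le\kappa)\big)\Delta_i .$$
Given $(\hat\theta_{LS},W)$, the second term has mean zero and variance at most $C\tau H\sigma_i^2=o(H^2)\sigma_i^2$. If $\theta_i=0$, it is nonzero with probability at most $e^{-\tau^2/2}=\alpha^2$. This proves the three displayed claims.

Now let $H^2=o(n)$, and fix $\theta$ with support $S$. With probability tending to one, we have $\hat S=S$, $W'>\kappa$, $\delta_i=0$ for $i\notin S$, and $|Z_i|\ge H$ for $i\in S$. On this event $\delta_i=Z_i$ for $i\in S$, and so $\hat\theta=\hat\theta(S)$. ∎

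**Proof of Theorem 2.1.** Apply Lemma 4.2 with $g(x)=x$ and $H^2=1/(\alpha_n-\alpha_n^2)$.

For the converse, restrict the model to the line used in the proof of Theorem 2.2(a), and put $\delta=\hat\theta_i/\sigma_i$. Completeness gives $E[\delta\mid Z]=Z$. Therefore
$$2/\pi=(E_0|Z|)^2\le(E_0|\delta|)^2\le P_0(\delta\ne0)\,E_0\delta^2\le\alpha_iR_i .\qquad∎$$

**Proof of Theorem 2.2(b).** Take $H^2=R_n/2$. The last condition of Lemma 4.2 holds for large $n$ if $E_0g(Z)^2\le e^{-L_n}/4$.

Suppose $\lambda>0$. Choose $0<\lambda'<\lambda$, and then $\varepsilon>0$ with $(\lambda'+\varepsilon)(1+\varepsilon)<\lambda$. Take $g$ from Proposition 4.1, with $\lambda'$ in place of $\lambda$ and $L=(1+\varepsilon)L_n$. Since $e^{(\lambda'+\varepsilon)L}=o(R_n)$, all conditions of Lemma 4.2 hold. The resulting estimator has
$$B_i^2\le(c(\lambda')+\varepsilon)(1+\varepsilon)L_n .$$

Suppose $\lambda=0$. Take $g(x)=x\mathbf 1(|x|>\tau_0)$ with $\tau_0^2=2(1+\varepsilon)L_n$. Then $E_0g(Z)^2=O(\tau_0e^{-\tau_0^2/2})$ and $|g(x)-x|\le\tau_0=o(H)$. Lemma 4.2 applies and gives $B_i^2\le2(1+\varepsilon)L_n$.

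Finally let $\varepsilon\downarrow0$, and in the first case $\lambda'\uparrow\lambda$, sufficiently slowly with $n$. The continuity of $c$ gives the result. ∎

**Proof of Corollaries 2.3 and 2.4.** If $\alpha_nR_n\to0$, apply Theorem 2.2(a) along subsequences on which $(\log R_n)/L_n$ converges in $[0,\infty]$. The bias diverges because $c\ge4/\pi$.

Suppose instead that $\alpha_nR_n\ge\eta>0$ along a subsequence. By Proposition 4.1 with one fixed large $L$, there is a fixed $g$ with $E_0g(Z)^2\le\eta/4$ such that $g(x)-x$ is bounded and compactly supported. Lemma 4.2 with $H^2=R_n/2$ gives estimators with bounded bias along that subsequence. This proves Corollary 2.3.

The lower bound in Corollary 2.4 is Proposition 3.2. For the upper bound, use the functions $g$ from the proof of Theorem 2.2(b) directly as estimators. ∎

## 5 Conclusion

Sparsity forces the maximal risk to diverge, but it does not by itself force any bias. In the Gaussian linear model the deciding quantity is the product $\alpha R$. When this product tends to zero, Theorem 2.2 gives the least maximal bias to first order. Under the conditions of part (b) and $R=o(n)$, the oracle property adds nothing to that bias.

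The results assume normal errors with known variance and a fixed number of regressors. For $0<\lambda<\infty$ the constant $c(\lambda)$ is specified by (1), and we have no closed form for it.

The sparse estimators of Section 4 are functions of the data, but they use the residuals as a source of randomness. For exact unbiasedness some such device is needed, since completeness leaves least squares as the only unbiased function of $\hat\theta_{LS}$. These estimators establish sharpness and are not proposed for practice. Indeed, the lower bound strengthens the warning of Leeb and Pötscher: reducing the maximal bias of hard thresholding by any fixed fraction, at the same false selection probability $\alpha$, requires a maximal risk that grows like a power of $1/\alpha$.
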